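\documentclass[letterpaper,11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{restateMain}{Theorem~\ref{thm:main}}
\newtheorem*{restateFixed}{Theorem~\ref{thm:fixed}}
\newtheorem*{restatePred}{Theorem~\ref{thm:pred}}

\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\floor}[1]{\left\lfloor #1\right\rfloor}
\newcommand{\ceil}[1]{\left\lceil #1\right\rceil}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\E}{\mathbb{E}}
\def\eps{\epsilon}

\newcommand{\mainstatement}{Let $d$ be sufficiently large, $t \geq 8$,
  and $1/d \leq \eps \leq 2^{-24}$, and write $\tau = \min\{t, d\}$.
  Every $t$-adaptive indicator sketch for itemsets of unrestricted
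  size uses
  \[
  \Omega\left(\frac{d}{\eps} \cdot \min\left\{\sqrt{t},\ \sqrt{d}\log t,\ d\right\}
    \cdot \tau^{-\delta}\right)
  \text{ bits, where }
  \delta = \frac{12}{\log(1/\eps)} + \frac{8}{\sqrt{\log \tau}}.
  \]}

\newcommand{\fixedstatement}{Fix $k \geq 10$.  Let $d$ be sufficiently
  large, $t \geq 2^k$, and $4/d \leq \eps \leq 2^{-k-10}$.  Every
  $t$-adaptive indicator sketch for itemsets of size at most $k$ uses
  \[
  \Omega_k\left(\frac{d}{\eps} \cdot
    \min\left\{\sqrt{t},\ \log(\eps d)\right\}^{1 - 8/(k-1)}\right)
  \text{ bits.}
  \]}

\newcommand{\predstatement}{Let $d$ be sufficiently large, $2 \leq t
  \leq 2^d$, and $1/d \leq \eps \leq 1/1600$, and write $\tau =
  \min\{t, d\}$.  Every $t$-adaptive indicator sketch for arbitrary
  predicates on $d$-bit rows uses $\Omega(\frac{d}{\eps}\sqrt{\tau}
  \log(2t/\tau))$ bits.}

\begin{document}

\title{Nearly Optimal Lower Bound for Itemset Frequency Sketches\\
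  under Adaptive Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  An itemset sketch compresses a database over $d$ items so that one
  can still tell which sets of items occur together in an $\eps$
  fraction of the rows.  For small constant $\eps$, it takes
  $\Theta(d)$ bits to be right about one itemset and $\Theta(d^2)$
  bits to be right about all of them.  We study the case in between,
  where an analyst asks about $t$ itemsets and chooses each one after
  seeing the earlier answers.

  We show that for every $\alpha > 0$, and every constant $\eps$ that
  is small enough in terms of $\alpha$, this takes $\Omega(d^{1-\alpha}
  \min\{\sqrt{t}, \sqrt{d}\log t, d\})$ bits.  Sampling rows and
  querying them with differential privacy matches this up to
  $d^{\alpha}$ and logarithmic factors.  In particular, $d$ adaptive
  queries cost nearly $d^{3/2}$ bits, while $d$ nonadaptive queries
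  cost $O(d \log d)$.  The lower bound is unconditional, applies to
  every encoding, and allows the query algorithm unlimited time and
  memory.
\end{abstract}

\section{Introduction}

We consider sketches that record which itemsets are frequent in a
database.  See~\cite{LMTU16} for background on the problem.

\begin{definition}[Frequency]
  A database $\cD$ is a list of rows, each of which is a subset of the
  $d$ items.  The frequency $f_T(\cD)$ of an itemset $T \subseteq [d]$
  is the fraction of the rows that contain $T$.  A valid answer to the
  query $T$ is YES if $f_T(\cD) \geq \eps$, NO if $f_T(\cD) \leq
  \eps/2$, and either one otherwise.
\end{definition}

Two guarantees have been studied.  To answer any one query with good
probability takes $\Theta(d/\eps)$ bits~\cite{LMTU16}.  To answer all
queries at once, a row sample has to be large enough for a union bound.
Price~\cite{P14} and Liberty, Mitzenmacher, Thaler, and
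Ullman~\cite{LMTU16} showed that no other sketch avoids this cost,
unless $\eps$ is very small.  It is a factor of $\log d$ for itemsets
of constant size, and a factor of $d$ for itemsets of unrestricted
size.

Neither guarantee describes how a sketch is used.  One of the
motivations in~\cite{LMTU16} is interactive data mining, where the
analyst looks at a tiny fraction of the itemsets but picks each one in
light of the previous answers.  The first guarantee says nothing about
such an analyst, and the second is more than she needs.

\begin{definition}[Adaptive indicator sketches]\label{d:sketch}
  A \emph{$t$-adaptive indicator sketch} with $m$ bits consists of an
  encoder and a responder, which share a random string $\omega$ of any
  length.  The encoder reads $\cD$ and outputs $s \in \{0,1\}^m$.  The
  responder is given $s$ and answers $t$ queries, one at a time.  It
  may use unlimited time and may remember everything that it sees.

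  The queries come from an analyst who knows $\cD$ and sees the
  answers, but does not see $s$ or $\omega$.  For every database and
  every analyst, all $t$ answers must be valid with probability at
  least $3/4$.
\end{definition}

So how much of the union bound does an adaptive analyst make us pay?
Queries fixed in advance need only $O(\frac{d}{\eps}\log t)$ bits.  For
adaptive queries there are three known upper bounds, all of which store
a uniform sample of rows:
\begin{itemize}
\item A union bound over all itemsets gives $O(d^2/\eps)$ bits.
\item Adding noise to the answers gives $\Ot(\frac{d}{\eps}\sqrt{t})$
  bits.
\item Private multiplicative weights gives
  $\Ot((\frac{d}{\eps})^{3/2}\log t)$ bits.
\end{itemize}
The last two follow from~\cite{BNS16}, which builds
on~\cite{DFH15,HR10}.  There it is shown that the means of $t$
adaptively chosen predicates on a universe $\mathcal{U}$ can be
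estimated to constant error from $\Ot(\sqrt{t})$ independent samples,
and also from $\Ot(\sqrt{\log \abs{\mathcal{U}}} \log t)$ samples.
Take one sample to be a block of $O(1/\eps)$ random rows, and take the
predicate to be that $T$ occurs in at least a $3\eps/4$ fraction of the
block.

The encoder sees the whole database, so it might hope to do much better
than a random sample.  We show that for small $\eps$ it cannot.

\begin{restateMain}
  \mainstatement
\end{restateMain}

The exponent $\delta$ tends to $0$ as $\eps \to 0$ and $\tau \to
\infty$.  Up to $\tau^{\delta}$ and logarithmic factors, the theorem
matches the second upper bound for $t \leq d$ and the first for $t \geq
2^{\sqrt{d}}$.  In between it matches the third, up to a further factor
of $1/\sqrt{\eps}$.  So for small constant $\eps$ the space grows
roughly like $d\sqrt{t}$ until $t = d$, stays near $d^{3/2}$ for all
larger polynomial $t$, and approaches $d^2$ only when $\log t$
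approaches $\sqrt{d}$.  A sketch that estimates frequencies to within
$\pm\eps/5$ is an indicator sketch, so the lower bound holds for
estimation too.

The same construction applies to itemsets of constant size, the setting
of~\cite{P14}.

\begin{restateFixed}
  \fixedstatement
\end{restateFixed}

For large constant $k$, then, $O(\log^2 d)$ adaptive queries already
force most of the factor $\log(\eps d)$ that~\cite{P14} obtains from
asking about every pair.  The same number of nonadaptive queries costs
only a factor of $\log\log d$.

The losses in these two theorems come from simulating a parity by
conjunctions.  They disappear if a query may be any predicate on rows,
with its frequency defined as the fraction of rows that satisfy it.

\begin{restatePred}
  \predstatement
\end{restatePred}

We leave three questions open.  The first is whether $\tau^{\delta}$
can be replaced by $\tau^{o(1)}$ for a single fixed $\eps$.  The second
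is the case $k < 10$, and in particular $k = 2$, about which
Theorem~\ref{thm:fixed} says nothing.  The third is whether the
$\Ot(d^{3/2})$ upper bound survives when the responder's working memory
is counted along with the sketch.

We know of no earlier lower bound for itemset sketches that makes use
of adaptivity.  For $t = \mathrm{poly}(d)$, a nonadaptive argument
cannot give more than $\frac{d}{\eps}\log d$.  Hardt and
Ullman~\cite{HU14} and Steinke and Ullman~\cite{SU15} bounded the
number of \emph{samples} needed for adaptive queries, by hiding a
fingerprinting code~\cite{T08} under one-time pads.  We use that idea,
and Lemma~\ref{l:fingerprint} is a short version of the analysis
in~\cite{SU15}.  Kaplan, Mansour, Nissim, and Stemmer~\cite{KMNS21}
turned such results into a space lower bound for a streaming problem
designed for the purpose.  The closest work is that of Dinur, Stemmer,
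Woodruff, and Zhou~\cite{DSWZ23}.  Assuming one-way functions, they
show that an efficient mechanism needs $\Omega(\sqrt{t})$ bits even if
it sees the whole distribution.  Their queries are ciphertexts, and
they argue that a short summary of many keys compromises few of them.
We follow this outline, and Theorem~\ref{thm:pred} for $t \leq d$ can
be viewed as an unconditional form of their result.  The new difficulty
is that an itemset cannot decrypt anything, and it reads the same
columns in every row.

Other attacks apply to natural problems but restrict the sketch to be
linear or composable~\cite{HW13,CNS26,CS26}.  Such restrictions matter:
for $F_2$ estimation, a nonlinear algorithm that keeps state is
exponentially smaller than any robust linear sketch~\cite{GLW26}.  Our
use of a random half of the rows is analogous to the random base set
in~\cite{CNS26}.  Parities of a few random bits are a standard source
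of pads in the bounded storage model~\cite{M92,GKK07}.  The factor
$\log t$ comes from an adaptive version of the composition technique
of~\cite{BUV14,LMTU16}.

\section{Notation}

Logarithms are base $2$, and entropy $H$ and mutual information $I$ are
in bits.  We write $[w]$ for $\{1, \dotsc, w\}$, and $\Ot(f)$ for $f$
times a polynomial in $\log f$.  For $x \in \{0,1\}^w$ and a tuple $J =
(h_1, \dotsc, h_r) \in [w]^r$, we write $x[J]$ for the parity $x_{h_1}
\oplus \dotsb \oplus x_{h_r}$.  If $X$ is a matrix with rows $x_i$ and
$S$ is a set of rows, then $X_S = (x_i)_{i \in S}$.  The distance
between two distributions is their total variation distance.  We have
not optimized any constants.

\section{Proof}

It is easier to start with queries that can compute parities.  We prove
the lower bound for these, and then simulate them with itemsets.

\begin{definition}[Parity problem]
  Let $n, v, L, r, w$ be positive integers.  The input is a matrix $X$
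  with $2Lvn$ rows $x_i \in \{0,1\}^w$.  The rows are divided into $L$
  \emph{classes}, each class into $v$ \emph{groups}, and each group
  into $n$ pairs of \emph{twins}.  A query consists of a set $S$ of
  rows from a single class, a mask $\mu \in \{0,1\}^S$, and a tuple $J
  \in [w]^r$.  Its \emph{count} is
  \[
  \abs{\{i \in S : x_i[J] \neq \mu_i\}}.
  \]
  A valid answer is NO if the count is $0$, YES if the count is at
  least $vn/800$, and either one otherwise.  Adaptive sketches for this
  problem are as in Definition~\ref{d:sketch}.
\end{definition}

\begin{lemma}\label{l:parity}
  Let $\theta = (10^5 n^4)^{-1/r}$ and $\Delta = \theta^2 w/4$, and
  suppose that $\Delta \geq 10^5 n^2$.  Then every $(n^2 2^v)$-adaptive
  sketch for the parity problem has $m > 10^{-5} L v n \Delta$ bits.
\end{lemma}

The plan is to use $x_i[J]$, for a fresh random $J$, as a one-time pad
for one bit of a fingerprinting code.  A sketch can store different
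rows in different columns, but this helps little with the parity of $r$
random columns.  To read the pads of a row, it has to know a sizable
part of that row.  A sketch can also store relations between rows, such
as their sum, and these would give relations between the pads.  We
defeat this by discarding one twin from each pair at random.  The
sketch then behaves like a small sample of rows, which the code
identifies and removes.

Let $X$ be uniformly random, and consider the following analyst.  She
picks a uniformly random class and a uniformly random row from each of
its $vn$ pairs of twins.  Call the chosen set $R$, and let $R_g$ be its
$n$ rows in group $g$.  She also picks independent uniform tuples $J_1,
\dotsc, J_{n^2} \in [w]^r$.  The \emph{pad} of row $i \in R$ is
\[
b_i = (x_i[J_1], \dotsc, x_i[J_{n^2}]).
\]
Every row of $R$ starts out \emph{active}, with a score of $0$.  In
round $j = 1, \dotsc, n^2$ she does the following.
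\begin{enumerate}
\item For each group $g$, she independently draws $p_g$.  With
  probability $2/5$ it is $0$, with probability $2/5$ it is $1$, and
  otherwise it has density $1/(\pi\sqrt{p(1-p)})$ on $(0,1)$.  The
  first two cases are \emph{tests}.  For each $i \in R_g$ she draws an
  independent bit $c_i$ with mean $p_g$, and sets $\mu_i = c_i \oplus
  b_{i,j}$.
\item For each $G \subseteq [v]$, she asks the query whose set $S$
  consists of the active rows in the groups of $G$, with mask $\mu$
  restricted to $S$ and tuple $J_j$.  Its count is the number of $i \in
  S$ with $c_i = 1$.
\item She starts with $U = \emptyset$.  While some $G$ that was
  answered NO has $\abs{G \setminus U} > v/20$, she adds the first such
  $G$ to $U$.  She then sets $a_g = 0$ for $g \in U$ and $a_g = 1$ for
  $g \notin U$.
\item In each group $g$ that is not having a test, she adds $a_g
  \phi_i$ to the score of each active row $i \in R_g$, where
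  \[
  \phi_i = \frac{c_i - p_g}{\sqrt{p_g(1-p_g)}}.
  \]
  A row whose score exceeds $20n$ becomes inactive for good.
\end{enumerate}
This takes $n^2 2^v$ queries.  A test \emph{fails} if $a_g \neq p_g$.
Let $F_g$ be the fraction of the $n^2$ rounds in which group $g$ has a
failed test.  Say that group $g$ is \emph{depleted} if it ends with
fewer than $n/2$ active rows.

By averaging, we can fix $\omega$ so that all answers are valid with
probability at least $3/4$ over $X$ and the analyst's coins.  Now $s$
is a function of $X$, and each answer is a function of $s$ and the
queries so far.  We first check that valid answers pass most tests.

\begin{lemma}\label{l:valid}
  If all answers are valid, then $\sum_g F_g$ is at most $v/10$ plus
  the number of depleted groups.
\end{lemma}

\begin{proof}
  Fix a round.  Let $Z$ be the set of groups with $p_g = 0$, and let
  $O$ be the set of groups with $p_g = 1$ that are not depleted.  The
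  query for $Z$ has count $0$, so it is answered NO.  Hence $\abs{Z
    \setminus U} \leq v/20$ when step 3 ends.

  Each group of $O$ adds at least $n/2$ to the count of any $G$ that
  contains it.  So a set $G$ that is answered NO contains fewer than
  $v/400$ groups of $O$.  Step 3 adds fewer than $20$ sets, and so
  $\abs{O \cap U} \leq v/20$.  Thus at most $v/10$ tests fail in $Z
  \cup O$, and any other failed test is in a depleted group.  Averaging
  over the rounds gives the result.
\end{proof}

Next we identify the rows that the sketch knows.  For $i \in R$, let
$\xi_i = (R, s, X_{R \setminus \{i\}})$, and let $P_i$ be the
conditional probability of the actual value of $x_i$ given $\xi_i$.
Define
\[
K_g = \{i \in R_g : P_i > 2^{\Delta - w}\}
\qquad\text{and}\qquad
\kappa_g = \E\abs{K_g}/n.
\]
The set $K_g$ is a function of $(R, s, X_R)$.  It appears only in the
analysis.

\begin{lemma}\label{l:few}
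  $\displaystyle \frac{1}{v}\sum_g \kappa_g \leq \frac{m}{Lvn\Delta} +
  \frac{1}{\Delta}$.
\end{lemma}

\begin{proof}
  The rows of $X$ are independent, so the sum of $I(s; X_C)$ over the
  classes $C$ is at most $H(s) \leq m$.  Fix a value of $R$, inside the
  class $C$, and write $i'$ for the twin of $i$.  Then
  \[
  I(s; X_C) \geq I(s; X_{C \setminus R} \mid X_R)
  \geq \sum_{i \in R} I(s; x_{i'} \mid X_R)
  \geq \sum_{i \in R} I(s; x_{i'} \mid X_{R \setminus \{i\}}).
  \]
  The second step uses the independence of the rows.  The third holds
  because $I(s; x_{i'} \mid X_S) = w - H(x_{i'} \mid s, X_S)$ whenever
  $i' \notin S$, and conditioning reduces entropy.  Now average over
  $R$.  Exchanging the chosen row of one pair with its twin does not
  change the distribution of $R$, so
  \[
  \E \sum_{i \in R} \log(2^w P_i)
  = \E_R \sum_{i \in R} I(s; x_i \mid X_{R \setminus \{i\}})
  \leq \frac{m}{L}.
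  \]
  Given $\xi_i$, the negative part of $\log(2^w P_i)$ has expectation
  at most $\max_{0 < z < 1} z\log(1/z) < 1$.  So the positive parts
  have expected sum at most $m/L + vn$.  Each row of $\bigcup_g K_g$
  contributes more than $\Delta$ to this sum, which gives $\sum_g
  \E\abs{K_g} \leq (m/L + vn)/\Delta$.
\end{proof}

The pads of the other rows look random.  We show this first for one row
and then for a whole group.

\begin{lemma}\label{l:pad}
  Let $x \in \{0,1\}^w$ be a random string, independent of the tuples
  $J_1, \dotsc, J_{n^2}$, that takes no value with probability more
  than $2^{2\Delta - w}$.  In expectation over the tuples, the
  distribution of the pad $b = (x[J_j])_{j \leq n^2}$ is within
  distance $1/(200n)$ of uniform.
\end{lemma}

\begin{proof}
  Let $x'$ be an independent copy of $x$, and let $b'$ be its pad for
  the same tuples.  Put $\rho = \frac{1}{w}\sum_h (-1)^{x_h + x'_h}$.
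  For a uniform tuple $J$ we have $x[J] = x'[J]$ with probability $(1 +
  \rho^r)/2$.  So the expected $\chi^2$-divergence of $b$ from uniform
  is
  \[
  2^{n^2} \Pr[b = b'] - 1 = \E (1 + \rho^r)^{n^2} - 1.
  \]
  If $x'$ were uniform, Hoeffding's inequality would give
  $\Pr[\abs{\rho} > \theta] \leq 2e^{-\theta^2 w/2} = 2e^{-2\Delta}$.
  For the actual $x'$ this probability is larger by a factor of at most
  $2^{2\Delta}$.  Since $n^2\theta^r = 10^{-5}n^{-2}$ and $\Delta \geq
  10^5 n^2$, the expected divergence is at most
  \[
  \left(e^{n^2\theta^r} - 1\right) + 2^{n^2+1}(4/e^2)^{\Delta}
  \leq 10^{-4} n^{-2}.
  \]
  The distance is at most half the square root of the divergence, and
  Jensen's inequality finishes the proof.
\end{proof}

The run of the analyst depends on $X$ only through $s$ and the pads.
Define the \emph{ideal run for group $g$} to be the same process,
except that the pads of the rows in $R_g \setminus K_g$ are replaced by
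fresh uniform strings.  The answers in an ideal run need not be valid,
but $F_g$ and depletion are still defined.

\begin{lemma}\label{l:ideal}
  For each $g$, the real run and the ideal run for group $g$ are within
  distance $1/100$.
\end{lemma}

\begin{proof}
  Go through the $n$ rows $i \in R_g$ in order, and replace $b_i$ by a
  uniform string if $i \notin K_g$.  It suffices to show that each step
  changes the joint distribution of $R$, $s$, $K_g$, the tuples, and
  the pads by at most $1/(100n)$.

  Consider the step for row $i$, and condition on $\xi_i$, $K_g$, and
  the tuples.  If $i \in K_g$, the step does nothing.  Otherwise, every
  pad other than $b_i$ is either fixed by the conditioning or is an
  independent uniform string.  So we only need to bound the conditional
  distance of $b_i$ from uniform.

  Given $\xi_i$, the set $K_g$ has at most $2^n$ values.  The values
  with conditional probability below $2^{-\Delta}$ therefore have total
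  probability at most $2^{n - \Delta} \leq 1/(200n)$.  Take any other
  value of $K_g$ that does not contain $i$.  Each value of $x_i$
  consistent with it has probability at most $2^{\Delta - w}$ given
  $\xi_i$, by the definition of $K_g$.  It thus has probability at most
  $2^{2\Delta - w}$ given both $\xi_i$ and $K_g$.  The tuples are
  independent of $(X, R)$, so Lemma~\ref{l:pad} applies and contributes
  another $1/(200n)$.
\end{proof}

In the ideal run, the responder learns the bits $c_i$ of group $g$ only
for $i \in K_g$.  This is the situation that a fingerprinting code is
designed for.

\begin{lemma}\label{l:fingerprint}
  In the ideal run for group $g$, we have $\E F_g \geq 2/5 -
  132\kappa_g$, and group $g$ is depleted with probability at most
  $2\kappa_g + 1/200$.
\end{lemma}

\begin{proof}
  Fix a round $j$.  Let $\cH$ consist of $R$, $s$, $K_g$, the tuples,
  the pads of all rows in $R$ outside $R_g \setminus K_g$, everything
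  that happened in earlier rounds, and the current draws for the other
  groups.  Let $K'$ be the set of rows of $K_g$ that are still active.
  Given $\cH$, the current masks of the rows in $R_g \setminus K_g$ are
  uniform, and they are independent of $p_g$ and $(c_i)_{i \in R_g}$.
  So there is a function $\psi$, determined by $\cH$, such that
  \begin{equation}\label{e:local}
    \Pr[a_g = 1 \mid \cH, p_g, (c_i)_{i \in R_g}] = \psi((c_i)_{i \in K'}).
  \end{equation}

  Let $A_j(p)$ be the expectation of $\psi$ on independent bits with
  mean $p$.  This is a polynomial in $p$, and differentiating it term
  by term gives
  \[
  \sqrt{p(1-p)}\, A_j'(p) = \E\Big[a_g \sum_{i \in K'} \phi_i \Bigm| \cH, p_g = p\Big]
  \qquad (0 < p < 1).
  \]
  The group has no test with probability $1/5$, and $p_g$ then has
  density $1/(\pi\sqrt{p(1-p)})$.  So given $\cH$, the total score of
  $K_g$ grows in this round by
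  \[
  \frac{1}{5\pi}\int_0^1 A_j'(p)\,dp = \frac{A_j(1) - A_j(0)}{5\pi}
  \]
  in expectation.

  On the other hand, the final score of a row $i$ is at most $20n$ plus
  the largest $\abs{\phi_i}$ over all rounds, where we take $\phi_i = 0$
  in a test.  These values are independent of $K_g$ and have second
  moment at most $1$, so the largest has expectation at most
  $\sqrt{n^2} = n$.  The expected final score of $K_g$ is therefore at
  most $21n\E\abs{K_g} = 21n^2\kappa_g$.  Comparing the two
  calculations,
  \[
  \frac{1}{n^2}\sum_j \E[A_j(1) - A_j(0)] \leq 105\pi\kappa_g \leq 330\kappa_g.
  \]
  Round $j$ has a failed test in group $g$ with probability
  $\frac{2}{5}\E[A_j(0)] + \frac{2}{5}\E[1 - A_j(1)]$.  Averaging over
  $j$ proves the first claim.

  For the second claim, condition on $K_g$ and take $i \in R_g
  \setminus K_g$.  By~\eqref{e:local}, $a_g$ is independent of $c_i$
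  given $\cH$ and $p_g$.  So the score of $i$ is a martingale whose
  $n^2$ increments each have second moment at most $1$.  By Doob's
  maximal inequality, it ever exceeds $20n$ with probability at most
  $1/400$.  The expected number of rows of $R_g$ that become inactive
  is thus at most $(\kappa_g + 1/400)n$, and Markov's inequality gives
  the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:parity}]
  Suppose that $m \leq 10^{-5}Lvn\Delta$.  By Lemma~\ref{l:few}, the
  average of the $\kappa_g$ is at most $2 \cdot 10^{-5}$.  Let $F =
  \frac{1}{v}\sum_g F_g$, which lies in $[0,1]$.  Apply
  Lemmas~\ref{l:ideal} and~\ref{l:fingerprint} to each group, and
  average.  In the real run this gives
  \[
  \E F \geq \frac{2}{5} - 132 \cdot 2 \cdot 10^{-5} - \frac{1}{100} > 0.38,
  \]
  and the expected fraction of depleted groups is at most $4 \cdot
  10^{-5} + 1/200 + 1/100 < 0.02$.  But some answer is invalid with
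  probability at most $1/4$, so Lemma~\ref{l:valid} gives $\E F \leq
  1/4 + 1/10 + 0.02 = 0.37$.  This is a contradiction.
\end{proof}

If arbitrary predicates are allowed, we can take $r$ large enough that
$\theta$ is a constant.

\begin{theorem}\label{thm:pred}
  \predstatement
\end{theorem}

\begin{proof}
  Let $n = \max\{1, \floor{\gamma\sqrt{\tau}}\}$ for a small constant
  $\gamma > 0$, and set
  \[
  v = \floor{\log(2t/\tau)}, \quad
  L = \floor{1/(1600\eps)}, \quad
  r = \ceil{\log(10^5n^4)}, \quad
  w = \floor{d/2}.
  \]
  Then $\theta \geq 1/2$, so $\Delta \geq w/16 \geq 10^5n^2$.  We also
  have $n^2 \leq \tau/2$, so $n^2 2^v \leq t$.  Row $i$ of the database
  holds $x_i$ and the index $i$, which takes $O(\log d)$ bits.  A
  parity query is now a predicate on rows, and its frequency is its
  count divided by $2Lvn$.  A count of $vn/800$ gives a frequency of
  $1/(1600L) \geq \eps$.  So the sketch solves the parity problem, and
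  Lemma~\ref{l:parity} gives $m = \Omega(Lvnd)$.
\end{proof}

We now turn to itemsets, where a parity of $r$ columns has to be split
into $2^r$ conjunctions.

\begin{lemma}\label{l:reduce}
  Suppose that $\eps \leq 1/(1600 L 2^r)$ and $d \geq 2w + L + 2vn$.
  Then a $(2^r t')$-adaptive indicator sketch for itemsets gives a
  $t'$-adaptive sketch of the same size for the parity problem.  If
  instead $d \geq 2w + L4^{vn}$, the same holds using only itemsets of
  size at most $r + 1$.
\end{lemma}

\begin{proof}
  The database has one row for each row of $X$.  For each $h \in [w]$
  and $\beta \in \{0,1\}$, there is an item $(h, \beta)$ that is in row
  $i$ exactly when $x_{i,h} = \beta$.

  The other items do not depend on $X$, and serve to select rows.  Each
  class gets an item that is in exactly the rows of that class.  Number
  the rows of each class from $1$ to $2vn$, and give each number an
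  item that is in every row except those with that number.  Then every
  subset $S'$ of a class is the set of rows containing some itemset
  $T(S')$.  If $d \geq 2w + L4^{vn}$, we can instead give each subset
  of each class its own item, so that $\abs{T(S')} = 1$.

  Take a parity query $(S, \mu, J)$ with $J = (h_1, \dotsc, h_r)$.  For
  each $\sigma \in \{0,1\}^r$, ask about the itemset
  \[
  T\big(\{i \in S : \mu_i \neq \sigma_1 \oplus \dotsb \oplus \sigma_r\}\big)
  \cup \{(h_1, \sigma_1), \dotsc, (h_r, \sigma_r)\},
  \]
  and answer YES if any of these $2^r$ answers is YES.  A row $i \in S$
  with $x_i[J] \neq \mu_i$ contains the itemset for exactly one
  $\sigma$, and no other row contains any of them.  So if the count is
  $0$, all of the frequencies are $0$.  If the count is at least
  $vn/800$, then one of the frequencies is at least $(vn/800)/(2^r
  \cdot 2Lvn) \geq \eps$.
\end{proof}

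It remains to balance the factor $2^r$ lost here against the factor
$n^{8/r}$ lost in $\Delta$.

\begin{theorem}\label{thm:main}
  \mainstatement
\end{theorem}

\begin{proof}
  Let $\gamma > 0$ be a small constant, and set $w = \floor{d/4}$ and
  \begin{align*}
    r &= \min\left\{\ceil{\sqrt{\log\tau}},\ \floor{\log(1/\eps)} - 11\right\}, &
    L &= \floor{\frac{1}{1600 \cdot 2^r\eps}},\\
    n &= \max\left\{1, \floor{\gamma\, 2^{-r/2}\tau^{1/2 - 2/r}}\right\}, &
    v &= \floor{\min\left\{\log(2t/\tau),\ \sqrt{d}\right\}}.
  \end{align*}
  These are all positive integers.  Since $n \leq \sqrt{\tau}$, we have
  $\Delta = \Omega(dn^{-8/r}) = \Omega(d\tau^{-4/r})$.

  We check the hypotheses of Lemmas~\ref{l:parity} and~\ref{l:reduce}.
  If $n = 1$, then $\Delta \geq 10^5$ because $d$ is large, and
  $2^{r+1} \leq \tau$ because $\tau \geq 8$.  If $n > 1$, then $n^2 2^r
  \leq \gamma^2\tau^{1 - 4/r}$.  In both cases $\Delta \geq 10^5n^2$
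  and $n^2 2^r \leq \tau/2$, provided that $\gamma$ is small enough.
  So the analyst asks $n^2 2^{v+r} \leq t$ itemset queries.  Finally,
  $L \leq d/4$ and $2vn \leq 2\sqrt{d}\max\{1, \gamma\sqrt{d}\} \leq
  d/4$, so there are enough items.  The two lemmas give
  \[
  m = \Omega(Lvn\Delta)
  = \Omega\left(\frac{d}{\eps} \cdot v\sqrt{\tau} \cdot 2^{-3r/2}\tau^{-6/r}\right).
  \]

  Let $B = \min\{\sqrt{t}, \sqrt{d}\log t, d\}$.  If $t \leq d^2$, then
  $B \leq 2\sqrt{\tau}\log\tau$.  If $t > d^2$, then $\tau = d$ and
  $\log(2t/\tau) \geq \frac{1}{2}\log t$, so $v\sqrt{\tau} \geq B/4$.
  Either way, $v\sqrt{\tau} = \Omega(B/\log\tau)$.

  Since $\eps \leq 2^{-24}$, we have $1/r \leq 1/\sqrt{\log\tau} +
  2/\log(1/\eps)$.  We also have $r \leq \sqrt{\log\tau} + 1$.
  Therefore
  \[
  2^{3r/2}\,\tau^{6/r}\log\tau
  = O\left(2^{8\sqrt{\log\tau}}\,\tau^{12/\log(1/\eps)}\right)
  = O(\tau^{\delta}),
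  \]
  which gives the result.
\end{proof}

For itemsets of constant size, we select the rows with a single item.

\begin{theorem}\label{thm:fixed}
  \fixedstatement
\end{theorem}

\begin{proof}
  Set $r = k - 1$, $v = 1$, $w = \floor{d/4}$, $L = \floor{1/(1600
    \cdot 2^r\eps)}$, and
  \[
  n = \floor{\min\left\{\sqrt{t/2^k},\ \tfrac{1}{2}\log(\eps d)\right\}}.
  \]
  The assumptions make $L$ and $n$ positive.  We have $L4^n \leq L\eps
  d \leq d/2$, so the second form of Lemma~\ref{l:reduce} applies, and
  the analyst asks $n^2 2^k \leq t$ queries of size at most $k$.  Since
  $n \leq \log d$, the value $\Delta = \Omega(dn^{-8/(k-1)})$ is at
  least $10^5n^2$ for large $d$.  Lemma~\ref{l:parity} then gives $m =
  \Omega_k(\frac{d}{\eps}n^{1 - 8/(k-1)})$.
\end{proof}

\begin{thebibliography}{KMNS21}

\bibitem[BNS$^+$16]{BNS16}
R.~Bassily, K.~Nissim, A.~Smith, T.~Steinke, U.~Stemmer, and J.~Ullman.
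Algorithmic stability for adaptive data analysis.
In \emph{STOC}, 2016.

\bibitem[BUV14]{BUV14}
M.~Bun, J.~Ullman, and S.~Vadhan.
Fingerprinting codes and the price of approximate differential privacy.
In \emph{STOC}, 2014.

\bibitem[CNS$^+$26]{CNS26}
E.~Cohen, J.~Nelson, T.~Sarl\'os, M.~Singhal, and U.~Stemmer.
One attack to rule them all: Tight quadratic bounds for adaptive
queries on cardinality sketches.
In \emph{SODA}, 2026.  arXiv:2411.06370.

\bibitem[CS26]{CS26}
E.~Cohen and U.~Stemmer.
No escape from the quadratic barrier: Adaptive attacks on linear
$\ell_2$ sketches.
arXiv:2610.25008, 2026.

\bibitem[DFH$^+$15]{DFH15}
C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold, and A.~Roth.
Preserving statistical validity in adaptive data analysis.
In \emph{STOC}, 2015.

\bibitem[DSWZ23]{DSWZ23}
I.~Dinur, U.~Stemmer, D.~P. Woodruff, and S.~Zhou.
On differential privacy and adaptive data analysis with bounded space.
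In \emph{EUROCRYPT}, 2023.

\bibitem[GKK$^+$07]{GKK07}
D.~Gavinsky, J.~Kempe, I.~Kerenidis, R.~Raz, and R.~de~Wolf.
Exponential separations for one-way quantum communication complexity,
with applications to cryptography.
In \emph{STOC}, 2007.

\bibitem[GLW$^+$26]{GLW26}
E.~Gribelyuk, H.~Lin, D.~P. Woodruff, H.~Yu, and S.~Zhou.
Adversarial robustness on insertion-deletion streams.
arXiv:2602.20854, 2026.

\bibitem[HR10]{HR10}
M.~Hardt and G.~N. Rothblum.
A multiplicative weights mechanism for privacy-preserving data analysis.
In \emph{FOCS}, 2010.

\bibitem[HU14]{HU14}
M.~Hardt and J.~Ullman.
Preventing false discovery in interactive data analysis is hard.
In \emph{FOCS}, 2014.

\bibitem[HW13]{HW13}
M.~Hardt and D.~P. Woodruff.
How robust are linear sketches to adaptive inputs?
In \emph{STOC}, 2013.

\bibitem[KMNS21]{KMNS21}
H.~Kaplan, Y.~Mansour, K.~Nissim, and U.~Stemmer.
Separating adaptive streaming from oblivious streaming using the
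bounded storage model.
In \emph{CRYPTO}, 2021.

\bibitem[LMTU16]{LMTU16}
E.~Liberty, M.~Mitzenmacher, J.~Thaler, and J.~Ullman.
Space lower bounds for itemset frequency sketches.
In \emph{PODS}, 2016.  arXiv:1407.3740.

\bibitem[Mau92]{M92}
U.~M. Maurer.
Conditionally-perfect secrecy and a provably-secure randomized cipher.
\emph{Journal of Cryptology}, 5(1), 1992.

\bibitem[Pri14]{P14}
E.~Price.
Optimal lower bound for itemset frequency indicator sketches.
arXiv:1410.2640, 2014.

\bibitem[SU15]{SU15}
T.~Steinke and J.~Ullman.
Interactive fingerprinting codes and the hardness of preventing false
discovery.
In \emph{COLT}, 2015.

\bibitem[Tar08]{T08}
G.~Tardos.
Optimal probabilistic fingerprint codes.
\emph{Journal of the ACM}, 55(2), 2008.

\end{thebibliography}

\end{document}
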